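# Low-degree phase transition of Gaussian tensor matching: the exact constant for order $m\ge4$

Claude

*Autonomous unpublished manuscript*

Hu (2022) studies the MLE for matching two correlated Gaussian tensors of order $m$. That note gives exact recovery at $\rho^2\ge C_0\log n/n^{m-1}$ for $m\le 3$ and conjectures it for $m>3$. The MLE searches over $n!$ permutations. This note determines how much correlation is needed when the estimator must instead be a polynomial in the entries.

For fixed $m\ge4$ and $\log n\ll D\le n^{1/32}$, we show that estimators of degree $2D$ have a phase transition exactly at

$$\rho^2=\frac{m!\,e^{m-1}}{m^m}\cdot\frac{(\log D)^m}{D^{m-1}}.$$

At $1-\epsilon$ times this value, no such estimator improves on the squared error of a constant guess by more than $o(1)$. At $1+\epsilon$ times this value, one of them recovers the whole permutation. The lower bound holds for every $D\to\infty$, and it shows that degree $\Omega(n\log n)$ is necessary at Hu's scale. It rests on a product inequality that loses nothing in the constant when $m>3$. The upper bound uses a count of exchangeable edges in every order, the step that Hu left open.

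For $m=3$ our two bounds on $\rho^2$ differ by a factor $O(\log^3D)$, and for $m=2$ we prove only a lower bound. The lower bounds concern polynomial estimators. They are evidence of hardness for general algorithms, not a proof of it.

The closest earlier result is that of Even and Ganassali (2025). For $m=2$, they apply the cumulant bound of Schramm and Wein (2022) to show that degree $D$ fails when $\rho=o(D^{-7})$. We start from the same bound, and for $m=2$ we weaken their condition to $\rho\le c/D$. The statistical threshold for $m=2$ is due to Ganassali (2020) and Wu et al. (2022). Sums over unlabeled graphs appear in the low-degree testing bounds of Ding et al. (2023). Matching by counting a large family of subgraphs goes back to Barak et al. (2019) and Mao et al. (2023). Sohn and Wein (2025) prove sharp low-degree estimation thresholds in other models, where the threshold does not move with the degree. For testing in tensor PCA it does move, and it is known up to constant factors (Kunisky et al., 2019; Buckser and Wein, 2026).

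## 1 Preliminaries

**Higher-order correlated Wigner model.** Fix $m\ge2$. An *edge* $\omega$ is a multiset of $m$ elements of $[n]$, so a super-symmetric tensor has one free entry per edge. Let $\pi^*$ be a uniform permutation of $[n]$, and put $\Pi^*_{ij}=\mathbb 1\{\pi^*(i)=j\}$. Given $\pi^*$, the pairs $(\mathcal A_\omega,\mathcal B_{\pi^*\omega})$ are independent centered Gaussian vectors with variances $1$ and correlation $\rho\in(0,1)$. This is the model of Hu (2022), with $\pi^*$ replaced by its inverse.

**Polynomial estimators.** Define

$$\mathrm{MMSE}_{2D}=\inf_F\ \mathbb E\|F(\mathcal A,\mathcal B)-\Pi^*\|_F^2,$$

where $F$ ranges over $n\times n$ matrices of real polynomials of total degree at most $2D$. The matrix with all entries $1/n$ has error $n-1$. Put

$$\gamma_m=\frac{m!\,e^{m-1}}{m^m},\qquad \varphi(k)=\frac{k^{m-1}}{\gamma_m(\log k)^m}\quad(k\ge2).$$

The threshold announced above is $\rho^2\varphi(D)=1$.

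For a nonnegative sequence, we write $w_k\preceq\psi(k)^k$ if $\limsup_k w_k^{1/k}/\psi(k)\le1$. For a polynomial $P=\sum_\alpha P_\alpha t^\alpha$, we write $\|P\|^2=\sum_\alpha\alpha!\,P_\alpha^2$.

**Lemma 1** (Schramm and Wein, 2022, Theorem 2.2)**.** *Let $(x,X)\in\mathbb R\times\mathbb R^N$ have finite moments of all orders. Let $Y=X+W$, where $W\sim\mathcal N(0,I_N)$ is independent of $(x,X)$. Let $K_{\le d}$ be the part of degree at most $d$ of the formal power series*

$$K(t)=\mathbb E\big[xe^{\langle t,X\rangle}\big]\big/\mathbb E\big[e^{\langle t,X\rangle}\big].$$

*Then $(\mathbb E[xf(Y)])^2\le\|K_{\le d}\|^2\,\mathbb E[f(Y)^2]$ for every polynomial $f$ of degree at most $d$. Consequently, $\mathbb E(f(Y)-x)^2\ge\mathbb Ex^2-\|K_{\le d}\|^2$.*

The cumulants $\kappa_\alpha$ that Schramm and Wein define recursively are the numbers $\alpha!K_\alpha$.

## 2 Negative phase transition result

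**Theorem 1** (Failure of low-degree estimators)**.** *Let $D=D_n\to\infty$. We have $\mathrm{MMSE}_{2D}=n-1-o(1)$ in each of the following cases:*

1. *$m\ge4$ and $\rho^2\varphi(D)\le1-\epsilon$ for a fixed $\epsilon>0$;*
2. *$m\in\{2,3\}$ and $\rho\le c/D$ for a sufficiently small absolute constant $c>0$.*

*Proof of Theorem 1.* Let $\theta=\rho/(1-\rho)$, and let $\mathcal G$ have independent standard Gaussian entries, independent of $\pi^*$. Then $(\mathcal A,\mathcal B)/\sqrt{1-\rho}$ has the form $X+W$ of Lemma 1. Here $X$ has the entry $\sqrt\theta\,\mathcal G_\omega$ at position $\omega$ of the first tensor and at position $\pi^*\omega$ of the second.

Take $x=\Pi^*_{11}$ and $t=(a,b)$. Integrating out $\mathcal G$ gives

$$\mathbb E\big[e^{\langle t,X\rangle}\mid\pi^*\big]=e^{\theta(|a|^2+|b|^2)/2}\exp\Big(\theta\sum_\omega a_\omega b_{\pi^*\omega}\Big).$$

The first factor cancels in $K$. Thus $nK=R:=Z'/Z$, where

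$$Z=\mathbb E\exp\Big(\theta\sum_\omega a_\omega b_{\pi^*\omega}\Big)$$

and $Z'$ is the same expectation conditioned on $\pi^*(1)=1$.

Every monomial in these series has equal degrees in $a$ and $b$. Let $Z_k,Z_k',R_k$ be the parts of bidegree $(k,k)$, so that $Z_0=Z_0'=R_0=1$. By symmetry, the same bound applies to all $n^2$ entries of $\Pi^*$. Lemma 1 therefore gives

$$n-1\ \ge\ \mathrm{MMSE}_{2D}\ \ge\ n-1-\sum_{k=1}^D\|R_k\|^2.\tag{1}$$

For multisets $\alpha,\beta$ of $k$ edges, the coefficient of $a^\alpha b^\beta$ in $Z_k$ is $\theta^k\,\mathbb P(\pi^*\alpha=\beta)/\alpha!$. When it is nonzero, $\alpha!=\beta!$. Hence

$$\|Z_k\|^2=\theta^{2k}\sum_{\alpha,\beta}\mathbb P(\pi^*\alpha=\beta)^2.$$

Each orbit of the symmetric group contributes exactly $1$ to this sum. The same computation applies to $Z'_k$, with the stabilizer of vertex $1$ in place of the symmetric group.

Let $h_k$ be the number of isomorphism classes of hypergraphs with $k$ edges and no isolated vertices. Repeated edges, and repeated vertices within an edge, are allowed. Such a hypergraph has at most $mk$ vertices, and vertex $1$ is either one of them or absent. So for every $n$,

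$$\max\{\|Z_k\|,\|Z'_k\|\}\le\tfrac12\theta^kk!\,w_k,\qquad w_k:=\frac{2\sqrt{(mk+1)h_k}}{k!}.$$

The identity $ZR=Z'$ reads $R_k=Z_k'-\sum_{j=1}^kZ_jR_{k-j}$. Put $r_k=\|R_k\|/(\theta^kk!)$. By Proposition 3 and $r_0=1$,

$$r_k\le\frac{w_k}2+\sum_{j=1}^k\frac{w_j}2r_{k-j}\le\sum_{j=1}^kw_jr_{k-j}.$$

By induction, $r_k\le\widetilde w_k$, where $\widetilde w_k$ is the sum over compositions defined in Proposition 1. Thus

$$\|R_k\|^2\le\theta^{2k}(k!\,\widetilde w_k)^2,\tag{2}$$

and $\widetilde w_k$ does not depend on $n$ or $\rho$. Proposition 2 and Stirling's formula give $w_k\preceq\psi(k)^k$, where

$$\psi(k)=\frac{e\sqrt{\varphi(k)}}k=\frac{e\,k^{(m-3)/2}}{\sqrt{\gamma_m}\,(\log k)^{m/2}}.$$

Take $m\ge4$. Then $\psi$ eventually increases to infinity, so Proposition 1(b) gives $\widetilde w_k\preceq\psi(k)^k$. Equivalently, $(k!\,\widetilde w_k)^2\preceq\varphi(k)^k$. Since $\rho\to0$, we eventually have $\theta^2\varphi(D)\le1-\epsilon/2$. By (2) and Proposition 1(a), the sum in (1) tends to $0$.

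Take $m\le3$. Then $\psi$ is bounded, so $w_k\le C^k$ for a constant $C$. There are fewer than $2^k$ compositions of $k$, so $(k!\,\widetilde w_k)^2\le(4C^2k^2)^k$. For small $c$ we have $4C^2D^2\theta^2\le1/2$, and Proposition 1(a) applies again. $\square$

**Corollary 1** (The gap at the scale of the MLE)**.** *Let $m\ge4$ and $\rho^2=C_0\log n/n^{m-1}$ for a fixed $C_0>0$. If $0<c<(\gamma_m/C_0)^{1/(m-1)}$ and $D=\lfloor cn\log n\rfloor$, then $\mathrm{MMSE}_{2D}=n-1-o(1)$. In contrast, the MLE recovers $\pi^*$ with probability tending to $1$ if $C_0>16\,m!$.*

*Proof of Corollary 1.* We have $\rho^2\varphi(D)\to C_0c^{m-1}/\gamma_m<1$, so Theorem 1 applies.

The second claim is included only to exhibit the gap. It follows from Hu's union bound, and we do not optimize the constant. The MLE maximizes $\sum_\omega\mathcal A_\omega\mathcal B_{\pi\omega}$, with each edge counted once. Take $\pi^*=\mathrm{id}$, and let $\pi$ move $d$ vertices and $N_\pi$ edges.

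Conditioning on $\mathcal A$ shows that $\pi$ scores at least as high as $\pi^*$ with probability at most $\mathbb Ee^{-\rho^2V/8}$, where $V=\sum_\omega(\mathcal A_{\pi\omega}-\mathcal A_\omega)^2$. This quadratic form has eigenvalues $\mu_i\in[0,4]$ and trace $2N_\pi$. Hence

$$\mathbb Ee^{-\rho^2V/8}=\prod_i(1+\rho^2\mu_i/4)^{-1/2}\le e^{-\rho^2N_\pi/8}.$$

Proposition 4(b) with $\eta=1/2$ gives $N_\pi\ge\binom nm\frac d{2n}$. At most $n^d$ permutations move $d$ vertices, and the resulting sum over $d\ge2$ is $o(1)$. $\square$

## 3 Positive phase transition result

**Theorem 2** (Achievability at the same constant)**.** *Let $m\ge3$ and fix $\epsilon>0$. Assume that $D/\log n\to\infty$, $D\le n^{1/32}$ and $\rho^2\varphi(D)\ge1+\epsilon$. Then the estimator $F$ in (5), which has degree $2D$, satisfies*

$$\mathbb E\|F-\Pi^*\|_F^2\to0.$$

*In particular, rounding the entries of $F$ gives $\Pi^*$ with probability tending to $1$.*

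*Proof of Theorem 2.* Write $k=D$. Fix $\eta\in(0,1/3)$ so small that

$$\kappa:=(1+\epsilon)^{-1}(1-3\eta)^{-2m}<1,$$

and put

$$v=\Big\lfloor(1-3\eta)\frac{mk}{\log k}\Big\rfloor,\qquad M=\binom vm.\tag{3}$$

Then $v=o(k)$ and $k^2/M\to0$. For large $n$ we also have

$$(1-\eta)\,mk/v\ge(1+2\eta)\log v.\tag{4}$$

In this proof, and in Propositions 5–9, hypergraphs are simple: they are sets of $m$-element sets. Implied constants may depend on $m,\epsilon,\eta$. We use the following notions.

1. A *partial matching* is an injection $\sigma:U\to[n]$ with $U\subset[n]$ and $|U|=v$. The matrix $P_\sigma$ has ones at the positions $(u,\sigma(u))$ and zeros elsewhere.
2. A hypergraph on $U$ is *good* if it has no nontrivial automorphism and stays connected after deleting any set of at most four vertices, together with their incident edges.
3. $\mathcal H(U)$ is the set of good hypergraphs on $U$ with $k$ edges. By Proposition 5, its size is $H=(1-o(1))M^k/k!$.
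4. $\mathcal A_S=\prod_{\omega\in S}\mathcal A_\omega$, and similarly for $\mathcal B_S$.

The estimator is

$$F=\frac n{v\Gamma}\sum_{\sigma:U\to[n]}\ \sum_{S\in\mathcal H(U)}\mathcal A_S\,\mathcal B_{\sigma S}\,P_\sigma,\qquad\Gamma=\binom nvH\rho^k,\tag{5}$$

where the outer sum is over all partial matchings.

It suffices to treat the correlation $\rho_0$ defined by $\rho_0^2\varphi(k)=1+\epsilon$. Indeed, for $\rho>\rho_0$, replace $\mathcal B$ by $(\rho_0/\rho)\mathcal B+\sqrt{1-\rho_0^2/\rho^2}\,\mathcal W$ with fresh Gaussian noise $\mathcal W$. By multilinearity, averaging the estimator for $\rho_0$ over $\mathcal W$ gives the estimator for $\rho$. By Jensen's inequality, the error does not increase. So assume $\rho=\rho_0$. Then

$$\lambda:=\frac k{M\rho^2}\longrightarrow\kappa\,e^{1-m}(1-3\eta)^m.\tag{6}$$

By equivariance, we may also assume $\pi^*=\mathrm{id}$.

We have $\mathbb E[\mathcal A_S\mathcal B_{\sigma S}]=\rho^k\mathbb 1\{\sigma S=S\}$. For good $S$, this vanishes unless $\sigma$ is the identity on $U$. Hence $\mathbb E\operatorname{tr}F=n$, and

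$$\mathbb E\|F-\Pi^*\|_F^2=\mathbb E\|F\|_F^2-n.\tag{7}$$

For partial matchings $\sigma:U\to[n]$ and $\tau:V\to[n]$, let $g(\sigma,\tau)\le v$ count the points $u\in U\cap V$ with $\sigma(u)=\tau(u)$. Then

$$\mathbb E\|F\|_F^2=\frac{n^2}{v^2\Gamma^2}\sum_{\sigma,\tau}g(\sigma,\tau)\sum_{S\in\mathcal H(U),\,T\in\mathcal H(V)}\mathbb E[\mathcal A_S\mathcal B_{\sigma S}\mathcal A_T\mathcal B_{\tau T}].\tag{8}$$

By Wick's formula, the last expectation is a sum over *pairings* of the $4k$ factors in which paired factors have the same edge. A pairing has weight $\rho$ to the number of its $\mathcal A$–$\mathcal B$ pairs, so all terms are nonnegative.

The factors form four *groups* $S,\sigma S,T,\tau T$, and no pair lies within one group. Call a pairing *pure* if each group is paired entirely with one other group. There are three kinds of pure pairings.

- If $S$ is paired with $\sigma S$, and $T$ with $\tau T$, then $\sigma$ and $\tau$ are identity maps. Since $\sum_{U,V}|U\cap V|=\binom nv^2v^2/n$, these pairings contribute exactly $n$ to (8).
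- If $S$ is paired with $T$, then $T=S$ and $\tau S=\sigma S$. This forces $\tau=\sigma$.
- If $S$ is paired with $\tau T$, then $T=\sigma S$ and $\tau\sigma S=S$. This forces $\tau=\sigma^{-1}$.

In the last two cases, $(\sigma,S)$ determines $(\tau,T)$, and there are $\binom nv^2v!\,H$ choices of $(\sigma,S)$. We have $v!\le e^{mk}$ and $H\rho^{2k}=((1+o(1))e/\lambda)^k$. By (6), these two cases contribute at most

$$\frac{2n^2\,v!}{H\rho^{2k}}\le2n^2(\kappa+o(1))^k=o(1),$$

where the last step uses $k/\log n\to\infty$.

It remains to bound the impure pairings. Good hypergraphs have no isolated vertices. So if a pairing exists, every vertex in one of $U,\sigma U,V,\tau V$ lies in at least two of them. Call $(\sigma,\tau)$ *covered* in that case, and define its *deficit* by

$$s=2v-|U\cup\sigma U\cup V\cup\tau V|.$$

If $\operatorname{mult}(u)$ denotes the number of these four sets that contain $u$, then summing over their union gives

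$$\sum_u(\operatorname{mult}(u)-2)=2s.\tag{9}$$

By Proposition 6, an impure pairing requires $s\ge3$.

Let $\Phi(\sigma,\tau)$ be the sum of $\mathbb E[\mathcal A_S\mathcal B_{\sigma S}\mathcal A_T\mathcal B_{\tau T}]$ over all $k$-edge hypergraphs $S$ on $U$ and $T$ on $V$, good or not. Since $v^2=o(n)$,

$$\Gamma=(1-o(1))\frac{n^v}{v!}\cdot\frac{(M\rho)^k}{k!}.$$

Multiply the bounds of Propositions 7 and 8, and sum them using Proposition 9. This gives, uniformly in $s$,

$$\Gamma^{-2}\sum_{(\sigma,\tau)\text{ covered, of deficit }s}\Phi(\sigma,\tau)\le O(v^2)\Big(\frac{v^{10}}n\Big)^s.$$

The impure pairings therefore contribute at most

$$O(n^2v^2)\sum_{s\ge3}(v^{10}/n)^s=O(v^{32}/n)=o(1)$$

to (8). Thus $\mathbb E\|F\|_F^2=n+o(1)$, and (7) proves the first claim. The claim about rounding follows from Markov's inequality. $\square$

**Corollary 2** (The critical degree)**.** *Let $m\ge4$ and $\rho=n^{-c}$ with $0<c<(m-1)/64$. Put*

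$$D^*=\Big[\frac{\gamma_m}{\rho^2}\Big(\frac{\log(1/\rho^2)}{m-1}\Big)^m\Big]^{1/(m-1)}.$$

*For fixed $\epsilon\in(0,1)$, we have $\mathrm{MMSE}_{2D}=n-1-o(1)$ if $D\le(1-\epsilon)D^*$, and $\mathrm{MMSE}_{2D}=o(1)$ if $D\ge(1+\epsilon)D^*$.*

*Proof of Corollary 2.* We have $D^*=n^{2c/(m-1)+o(1)}$ and $\rho^2\varphi((1\pm\epsilon)D^*)\to(1\pm\epsilon)^{m-1}$. Apply Theorems 1 and 2, and use that $\mathrm{MMSE}_{2D}$ is nonincreasing in $D$. $\square$

## 4 Useful Propositions

Propositions 1–3 serve Theorem 1, and Propositions 4–9 serve Theorem 2. Propositions 5–9 use the notation of the proof of Theorem 2, with $m\ge3$ and $n$ large.

**Proposition 1** (Rapidly growing sequences)**.** *Let $\psi$ be eventually nondecreasing and tend to infinity, and let $w_k\preceq\psi(k)^k$.*

*(a) If $k\to\infty$ and $0\le t\le(1-\epsilon)/\psi(k)$ for a fixed $\epsilon\in(0,1)$, then $\sum_{j=1}^kw_jt^j\to0$.*

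*(b) Let $\widetilde w_k=\sum w_{j_1}\cdots w_{j_\ell}$, summed over all $\ell\ge1$ and all positive integers with $j_1+\dots+j_\ell=k$. Then $\widetilde w_k\preceq\psi(k)^k$.*

*Proof of Proposition 1.* There is a constant $J$ such that, for $J\le j\le k$,

$$w_jt^j\le((1+\epsilon)\psi(k)t)^j\le(1-\epsilon^2)^j.$$

Each fixed term tends to $0$ because $t\to0$. Dominated convergence gives (a).

For (b), take $t=(1-\epsilon)/\psi(k)$. By (a), for large $k$,

$$\widetilde w_kt^k\le\sum_{\ell\ge1}\Big(\sum_{j=1}^kw_jt^j\Big)^\ell\le1.$$

Now let $\epsilon\to0$. $\square$

For graphs, the growth rate in the next proposition is classical (Lupanov, 1960).

**Proposition 2** (The number of unlabeled hypergraphs)**.** *For every $m\ge2$, we have $h_k\preceq\varphi(k)^k$.*

*Proof of Proposition 2.* A hypergraph is determined by a list of its components. By Proposition 1(b), it suffices to count connected hypergraphs.

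Take a connected hypergraph with $k$ edges and $v\le mk$ vertices, and label it by breadth-first search. Give one vertex the label $1$, and process the vertices in the order of their labels. While the current vertex lies in an edge containing an unlabeled vertex, record that edge and give the next labels to its unlabeled vertices. Suppose $t\le\min(v,k)$ edges are recorded.

The current vertices of the recorded edges form a nondecreasing sequence, which has at most $4^v$ possible values. Among the other $(m-1)t$ positions in these edges, exactly $v-1$ are first occurrences of a vertex. They can be located in at most $2^{mv}$ ways, and their labels are then forced. The remaining positions can be filled in at most $v^{(m-1)t-v+1}$ ways.

Put $L=1+\binom{v+m-1}m/k$. The multiset of unrecorded edges has at most $(kL)^{k-t}/(k-t)!\le e^kL^{k-t}$ possible values. Also $v^{m-1}/L\le m!\,k/v$, and $m!\,k/v\ge1$. So the number of classes with given $(v,t)$ is at most

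$$v\,(Ck/v)^v\,v^{-v}(eL)^k,\qquad C=2^{m+2}m!.\tag{10}$$

The factor $(Ck/v)^v$ is always at most $e^{O(k)}$, and it is $e^{o(k)}$ when $v=o(k)$. We bound the $k$th root of (10) in three ranges.

- If $v\le k/\log^2k$, then $L=o(\varphi(k))$. The root is $o(\varphi(k))$.
- If $v\ge k/\sqrt{\log k}$, then $L=O(k^{m-1})$ and $v^{-v/k}\le e^{-\sqrt{\log k}/2}$. The root is again $o(\varphi(k))$.
- Otherwise, write $v=ymk/\log k$. Here $\log v\sim\log k$ and $L\sim v^m/(m!\,k)$ uniformly. The root is at most

$$(1+o(1))\frac{e\,m^m}{m!}\frac{k^{m-1}}{(\log k)^m}\big(ye^{-(1-o(1))y}\big)^m\le(1+o(1))\varphi(k),$$

because $\max_{y>0}ye^{-y}=1/e$.

There are only $O(k^2)$ pairs $(v,t)$, which completes the proof. $\square$

The next inequality is a bihomogeneous form of the standard submultiplicativity of the Bombieri norm; see Beauzamy et al. (1990).

**Proposition 3** (Norm of a product)**.** *If $P(a,b)$ and $Q(a,b)$ are homogeneous of bidegrees $(i,i)$ and $(j,j)$, then $\|PQ\|\le\binom{i+j}i\|P\|\|Q\|$.*

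*Proof of Proposition 3.* Fix an exponent vector $\xi$ of bidegree $(i+j,i+j)$. The sums below run over $\alpha+\beta=\xi$ with $\alpha$ of bidegree $(i,i)$. By Cauchy–Schwarz,

$$\xi!\Big(\sum P_\alpha Q_\beta\Big)^2\le\Big(\sum\frac{\xi!}{\alpha!\beta!}\Big)\Big(\sum\alpha!P_\alpha^2\,\beta!Q_\beta^2\Big).$$

Vandermonde's identity, applied in $a$ and in $b$, shows that the first factor on the right is $\binom{i+j}i^2$. Now sum over $\xi$. $\square$

We next extend the counts in Propositions 1 and 2 of Hu (2022) to every order, for edges with distinct vertices.

**Proposition 4** (Fixed and exchangeable edges)**.** *Let $\chi$ be an injection into $[n]$ from a subset of $[n]$ with at most $v$ points, and let it have $g$ fixed points. Let $\operatorname{fix}(\chi)$ count the $m$-element subsets $\omega$ of its domain with $\chi\omega=\omega$.*

*(a) We have $\operatorname{fix}(\chi)\le(g+m\sqrt v)^m/m!$.*

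*(b) Suppose the domain has exactly $v$ points, of which $d$ are moved. If $\eta\in(0,1)$ and $v-1\ge m^2\eta^{-m}$, then*

$$\operatorname{fix}(\chi)\le\binom vmf_d,\qquad f_d:=\Big(1-(1-\eta)\frac dv\Big)^m\ge\eta^m.$$

*Proof of Proposition 4.* An invariant set is a union of cycles of $\chi$. An invariant $\ell$-set without fixed points uses at most $\ell/2$ nontrivial cycles, so there are at most $v^{\ell/2}$ such sets. Using $\ell!\le m^\ell$,

$$\operatorname{fix}(\chi)\le\sum_{\ell=0}^m\frac{g^{m-\ell}v^{\ell/2}}{(m-\ell)!}\le\frac{(g+m\sqrt v)^m}{m!}.$$

For (b), put $p=d/v$. An invariant set containing a moved point $u$ also contains $\chi(u)$. Hence

$$\operatorname{fix}(\chi)\le\binom{v-d}m+d\binom{v-2}{m-2}\le\binom vm\Big((1-p)^m+\frac{m^2p}{v-1}\Big).$$

Finally, $f_d-(1-p)^m\ge\eta p\,(1-p+\eta p)^{m-1}\ge\eta^mp$. $\square$

**Proposition 5** (Most hypergraphs are good)**.** *We have $H=(1-o(1))M^k/k!$.*

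*Proof of Proposition 5.* Since $k^2/M\to0$, we have $\binom Mk\sim M^k/k!$. It remains to show that a uniform $k$-edge hypergraph on $v$ vertices is good with probability $1-o(1)$.

Poole (2015, Corollary 1.2) proves the following for fixed $m\ge3$, $q\ge1$ and $c\in\mathbb R$. A uniform $m$-uniform hypergraph on $v$ vertices with $\frac vm(\log v+(q-1)\log\log v+c+o(1))$ edges is $q$-connected with probability tending to $\exp(-e^{-c}/(q-1)!)$. Here $q$-connected means connected after deleting any $q-1$ vertices and their incident edges. Taking $q=5$, and using (4) and monotonicity, gives the connectivity requirement.

Now let $\chi$ permute the $v$ vertices and move $d\ge2$ of them. Let $b_\ell$ count the sets of $\ell$ edges that are unions of nontrivial edge orbits of $\chi$. For $z=2k/(\eta^mM)\le1$,

$$\sum_\ell b_\ell z^\ell\le(1+z^2)^M\le2.$$

By Proposition 4(b), the number of $\chi$-invariant hypergraphs with $k$ edges is at most

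$$\sum_{\ell=0}^k2z^{-\ell}\frac{(Mf_d)^{k-\ell}}{(k-\ell)!}\le2\frac{(Mf_d)^k}{k!}\sum_{\ell\ge0}\Big(\frac k{zMf_d}\Big)^\ell\le4\frac{M^k}{k!}f_d^k.$$

By (4), $f_d^k\le v^{-(1+2\eta)d}$. At most $v^d$ permutations move $d$ vertices. So a nontrivial automorphism exists with probability $O(\sum_{d\ge2}v^{-2\eta d})=o(1)$. $\square$

**Proposition 6** (Small deficit forces purity)**.** *If $S,T$ are good and $(\sigma,\tau)$ is covered with deficit $s\le2$, then every pairing is pure.*

*Proof of Proposition 6.* Let $\Delta=\{u:\operatorname{mult}(u)\ge3\}$. By (9), $|\Delta|\le4$. Fix a pairing and one of the four groups $G$, with vertex set $X$.

A vertex $u\in X\setminus\Delta$ belongs to the vertex set of exactly one other group. Every edge of $G$ at $u$ must be paired with that group. Since $G$ is connected after deleting $\Delta$, this group $G'$ is the same for all $u\in X\setminus\Delta$.

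Each $u\in X\cap\Delta$ lies in an edge of $G$ that meets $X\setminus\Delta$, because $G$ is connected after deleting $\Delta\setminus\{u\}$. That edge is paired with $G'$. So every vertex of $G$ is a vertex of $G'$, and the two groups have the same vertex set. Also $(G')'=G$.

The four vertex sets thus coincide in pairs, so every vertex of $\Delta$ has multiplicity $4$. By (9), $|\Delta|=s\le2<m$. Every edge of $G$ therefore meets $X\setminus\Delta$ and is paired with $G'$. $\square$

**Proposition 7** (Sum over the edges)**.** *Suppose $\sigma$ and $\tau$ move $d_1$ and $d_2$ points, and $g(\sigma,\tau)=g$. Put $q_g=(g+m\sqrt v)^m/(m!\,M)$. Then*

$$\Phi(\sigma,\tau)\le8\Big(\frac{(M\rho)^k}{k!}\Big)^2\Psi(d_1,d_2,g),$$

*where*

$$\Psi(d_1,d_2,g)=\sum_{i=0}^k\binom ki^2i!\,\Big(\frac{\lambda q_g}k\Big)^i(f_{d_1}f_{d_2})^{k-i}.$$

*Proof of Proposition 7.* Call $\mathcal A_\omega\mathcal B_{\sigma\omega}$, for $\omega\subset U$, a *$\sigma$-link*. Define $\tau$-links likewise, and regard the two kinds as distinct even if $\sigma=\tau$. A pairing joins the $2k$ links of $S$ and $T$ into disjoint cycles. This set of cycles determines $S$, $T$ and the pairing, and the weight is multiplicative over cycles.

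Mark each $\sigma$-link by $z$ and each $\tau$-link by $w$. Let $C(z,w)$ be the total marked weight of all possible cycles. Then $\Phi(\sigma,\tau)$ is at most the coefficient of $z^kw^k$ in $e^{C(z,w)}$. We split $C$ into three parts.

- Cycles of length one contribute $\rho\operatorname{fix}(\sigma)z+\rho\operatorname{fix}(\tau)w$. By Proposition 4(b), the coefficients are at most $\rho Mf_{d_1}$ and $\rho Mf_{d_2}$.
- A cycle of length two with an $\mathcal A$–$\mathcal A$ pair and a $\mathcal B$–$\mathcal B$ pair comes from an edge $\omega\subset U\cap V$ with $\sigma\omega=\tau\omega$. Apply Proposition 4(a) to $\tau^{-1}\sigma$ on the set where it is defined. These cycles contribute at most $Mq_g\,zw$.
- Let $Q(z,w)$ be the contribution of all other cycles.

There are at most $2M3^\ell$ cycles of length $\ell$. Indeed, after a starting link is chosen, each step is determined by the group of the partner factor. A cycle has equally many $\mathcal A$–$\mathcal A$ and $\mathcal B$–$\mathcal B$ pairs. So the cycles counted by $Q$ have weight $\rho^2$ if $\ell=2$, and weight at most $\rho$ if $\ell=3$.

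Take $z_0=2k/(\eta^mM\rho)$, which is $O(\rho)$ by (6). Since $m\ge3$,

$$Q(z_0,z_0)\le2M\Big(9\rho^2z_0^2+27\rho z_0^3+\sum_{\ell\ge4}(3z_0)^\ell\Big)=O(M\rho^4)=O(k\rho^2)=o(1).$$

Hence the coefficient of $z^{\ell_1}w^{\ell_2}$ in $e^Q$ is at most $2z_0^{-\ell_1-\ell_2}$. It follows that

$$\Phi(\sigma,\tau)\le2\sum_{i=0}^k\frac{(Mq_g)^i}{i!}\prod_{j=1}^2\ \sum_{\ell=0}^{k-i}z_0^{-\ell}\frac{(\rho Mf_{d_j})^{k-i-\ell}}{(k-i-\ell)!}.$$

Since $k/(z_0\rho Mf_{d_j})\le1/2$, each inner sum is at most twice its term with $\ell=0$. Substituting $1/(M\rho^2)=\lambda/k$ gives the claim. $\square$

**Proposition 8** (The number of covered pairs)**.** *The number of covered pairs $(\sigma,\tau)$ with deficit $s$ and parameters $d_1,d_2,g$ is at most*

$$\Big(\frac{n^v}{v!}\Big)^2\Big(\frac{v^{10}}n\Big)^s\,\frac{(4v)^{d_1+d_2}}{g!}.$$

*Proof of Proposition 8.* An *arc* of $\sigma$ is a pair $(u,\sigma(u))$ with $\sigma(u)\ne u$. Suppose $\sigma$ and $\tau$ have $j$ common arcs. Their $g-j$ common fixed points have multiplicity $4$, so (9) gives $0\le g-j\le s$.

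Describe $(\sigma,\tau)$ by five ordered lists: the fixed points of $\sigma$, the fixed points of $\tau$, the common arcs, the other arcs of $\sigma$, and the other arcs of $\tau$. Each pair has

$$(v-d_1)!\,(v-d_2)!\,j!\,(d_1-j)!\,(d_2-j)!\tag{11}$$

such descriptions.

The lists contain at most $4v$ vertex positions. Give weight $2$ to each position in the first three lists. Give weight $1$ to each of the $2q$ positions in the last two, where $q=d_1+d_2-2j$. The positions holding a vertex $u$ then have total weight $\operatorname{mult}(u)$. So equality of vertices partitions the positions into $2v-s$ blocks, each of weight $2$, $3$ or $4$.

By (9), at most $2s$ blocks have weight above $2$. Each has at most four positions, so these blocks can be chosen in at most $(4v+1)^{8s}$ ways. The remaining positions of weight $2$ are singletons. The remaining positions of weight $1$ are matched in pairs, in at most $2^qq!$ ways. Vertices can be assigned to the blocks in at most $n^{2v-s}$ ways.

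Divide by (11), and use

$$\frac{q!}{(d_1-j)!(d_2-j)!}\le2^q,\qquad\frac1{(v-d)!}\le\frac{v^d}{v!},\qquad\frac1{j!}\le\frac{v^s}{g!}.$$

There are at most $s+1\le2^s$ values of $j$. The claim follows because $2v(4v+1)^8\le v^{10}$ for large $v$. $\square$

**Proposition 9** (Sum over the parameters)**.** *We have*

$$\sum_{d_1,d_2,g=0}^v\frac{(4v)^{d_1+d_2}}{g!}\,\Psi(d_1,d_2,g)=O(v^2).$$

*Proof of Proposition 9.* Fix the index $i$ in $\Psi$ and put $r=i/k$. The sums over $d_1$, $d_2$ and $g$ then factor. We use the convention $0^0=1$.

For $x=(1-\eta)d/v$, inequality (4) gives $(4v)^d\le e^{mkx}$ for large $v$. On $[0,1)$, the function $x+(1-r)\log(1-x)$ is at most $r+(1-r)\log(1-r)$. Hence

$$\sum_{d=0}^v(4v)^df_d^{k-i}\le(v+1)\,e^{mi}(1-r)^{m(k-i)}.\tag{12}$$

In particular, the index $i=0$ contributes at most $e(v+1)^2$.

Let $i\ge1$, and let $\beta_p$ be the $L^p$ norm of a Poisson variable with mean $1$. Minkowski's inequality gives

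$$\sum_{g\ge0}\frac{q_g^i}{g!}\le e\Big(\frac{(\beta_{mi}+m\sqrt v)^m}{m!\,M}\Big)^i.\tag{13}$$

The number $\beta_p^p$ is the $p$th Bell number, so $\beta_p\sim p/(e\log p)$ as $p\to\infty$ (de Bruijn, 1958).

Now use $\binom ki\le r^{-i}(1-r)^{-(k-i)}$ together with (12) and (13). The powers of $1-r$ combine to $(1-r)^{(2m-2)(k-i)}\le1$. So the index $i$ contributes at most $e(v+1)^2t_i^i$, where

$$t_i=\frac{\lambda e^{2m}}{r^2}\cdot\frac{(i!)^{1/i}}k\cdot\frac{(\beta_{mi}+m\sqrt v)^m}{m!\,M}.$$

Note that $m!\,M\sim v^m$.

If $i\ge k/\log k$, then uniformly

$$\frac{(i!)^{1/i}}k\sim\frac re,\qquad\beta_{mi}\sim\frac{rv}{e(1-3\eta)}\gg\sqrt v.$$

By (6),

$$t_i=(1+o(1))\,r^{m-1}\lambda e^{m-1}(1-3\eta)^{-m}\le\kappa+o(1).$$

If $1\le i<k/\log k$, then $(i!)^{1/i}\le i$ and $\beta_{mi}=O(i/\log(i+1))$. Thus

$$t_i=O\Big(r^{m-1}\Big(\frac{\log k}{\log(i+1)}\Big)^m+kv^{-m/2}\Big).$$

The first term is $O((\log k)^{1-m})$ for $i\ge\sqrt k$, and $O(k^{-(m-1)/2}\log^mk)$ for $i<\sqrt k$. The second term is $o(1)$ because $m\ge3$.

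So for large $n$, every $t_i$ is at most $(1+\kappa)/2<1$, and $\sum_{i\ge1}t_i^i=O(1)$. $\square$
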